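# Few Patterns and Few Nonterminals Are Hard to Predict with Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirata, Sakamoto and Arimura gave *prediction-preserving reductions with membership queries (pwm-reductions)* from DNF formulas to simple CFGs and to unbounded finite unions of regular pattern languages. We strengthen both results. For grammars, we reduce arbitrary CFGs to sequential CFGs with two nonterminals, and NFAs to CFGs with one nonterminal. For patterns, we reduce arbitrary Boolean formulas to unions of regular pattern languages over two letters. The reduction needs very few patterns. It shows that unions of $O(\log\log s)$ regular patterns of total size $s$ are not polynomial-time predictable with membership queries if factoring Blum integers is hard. Under the subexponential form of this assumption, the optimal exponent of the running time for unions of $m$ patterns is $\Theta(m)$, and polynomial-time prediction is possible exactly when the number of patterns is bounded.

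## 1 Introduction

A learner who must classify a new string may be *passive*, seeing only random examples, or *active*, also asking *membership queries*. For formal languages the difference is substantial. Deterministic finite automata (DFAs) are cryptographically hard for a passive learner [12] and easy for an active one [1]. Nondeterministic finite automata (NFAs), context-free grammars (CFGs) and Boolean formulas are hard for both [3]. Such problems are compared by the reductions of Pitt and Warmuth [16] and by their active version, the *pwm-reductions* of Angluin and Kharitonov [3].

Hirata, Sakamoto and Arimura [11] compiled a catalog of pwm-reductions for restricted classes of languages. They reduced DNF formulas to sequential CFGs, to properly sequential CFGs, to CFGs with at most $k$ nonterminals ($k\ge1$), and to unbounded unions of regular pattern languages. In the other direction, they reduced unions of a constant number of regular pattern languages to DFAs.

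DNF formulas have since been shown hard to predict under assumptions on random $k$-SAT [7], local pseudorandom generators [8] and the subexponential hardness of learning with errors [17], among others. Given nonuniform one-way functions, this hardness persists with membership queries [3], so it passes to the classes above. Attias et al. [4] take the same route for regular expressions. For unions of few patterns, however, the route gives nothing. The reduction in [11] spends one pattern on each term, and DNF formulas with logarithmically many terms are learnable with queries [6].

The closest result that avoids DNF formulas is due to Angluin et al. [2]. They proved that a shuffle ideal, the set of strings containing a given subsequence, is cryptographically hard for a passive learner over a sufficiently large alphabet. This does not extend to active learners: even finite unions of such sets are learnable from polynomially many membership and equivalence queries [14].

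In this paper we prove the unconditional reductions in Fig. 1. Our main result is Theorem 4, which simulates a Boolean formula by a union of few regular patterns. The consequences for prediction with membership queries are as follows.

1. Sequential CFGs with two nonterminals are as hard as arbitrary CFGs, and CFGs with one nonterminal are at least as hard as NFAs.
2. If there are pseudorandom functions in $\mathrm{NC}^1$, in particular if factoring Blum integers is hard, then unions of $O(\log\log s)$ regular patterns of total size $s$ are not polynomial-time predictable.
3. If these functions are subexponentially secure, then the optimal time for predicting unions of $m$ regular patterns is $(n+s)^{\Theta(m)}$, where $n$ bounds the length of examples. Moreover, no number of patterns that tends to infinity with $s$ admits polynomial time.

| Class | Reduced to it in [11] | This paper |
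|---|---|---|
| $\mathcal L_{\rm sqCFG}$, $\mathcal L_{\rm psqCFG}$, $\mathcal L_{k\text{-CFG}}$ ($k\ge2$) | $\mathcal L_{\rm DNF}$ | pwm-equivalent to $\mathcal L_{\rm CFG}$ |
| $\mathcal L_{1\text{-CFG}}$ | $\mathcal L_{\rm DNF}$ | $\mathcal L_{\rm NFA}\trianglelefteq_{\rm pwm}\mathcal L_{1\text{-CFG}}$ |
| $\mathcal L_{\cup\rm RP}$ | $\mathcal L_{\rm DNF}$ | $\mathcal L_{\rm BF}\trianglelefteq_{\rm pwm}\mathcal L_{\cup\rm RP}$ |

**Fig. 1.** The strengthened pwm-reductions

## 2 Preliminaries

We fix a finite alphabet $\Sigma\supseteq\{0,1\}$ and write $\varepsilon$ for the empty string. A *factor* is a contiguous substring. Logarithms are to base 2. We use three subclasses of CFGs.

- A *$k$-CFG* has at most $k$ nonterminals.
- A CFG is *sequential* if its nonterminals can be listed as $T_1,T_2,\dots$, beginning with the start symbol, so that the right-hand sides for $T_i$ contain only nonterminals $T_j$ with $j\ge i$.
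- It is *properly sequential* if this is possible with $j>i$.

A *regular pattern* is a nonempty string of letters and variables in which no variable occurs twice. We write every variable as $\diamond$. The language $L(\pi)$ consists of the strings obtained from $\pi$ by replacing the occurrences of $\diamond$ independently by nonempty strings. For a finite set $\Pi$ of regular patterns, $L(\Pi)$ is the union of their languages, and the *size* of $\Pi$ is the sum of their lengths.

A *formula* is a tree of AND and OR gates of arbitrary fan-in whose leaves are literals or constants.

A *monotone program* of *width* $w$ and *length* $T$ is a read-once monotone branching program (cf. [9]). It consists of a start state $q_0\in\{0,\dots,w-1\}$ and nondecreasing maps
$$\delta_{i,a}:\{0,\dots,w-1\}\to\{0,\dots,w-1\}\qquad(1\le i\le T,\ a\in\{0,1\}).$$
On input $y\in\{0,1\}^T$ it computes $q_i=\delta_{i,y_i}(q_{i-1})$, and it *accepts* if $q_T=0$. We may apply a further nondecreasing map after any step, by composing it with that step. We may also increase the width, by adding top states with the same images as the old top state.

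## 3 Prediction with Membership Queries

We follow the notation of [11]. The classes $\mathcal L_{\rm CFG}$, $\mathcal L_{k\text{-CFG}}$, $\mathcal L_{\rm sqCFG}$ and $\mathcal L_{\rm psqCFG}$ are represented by the corresponding grammars. The classes $\mathcal L_{\rm NFA}$, $\mathcal L_{\rm DNF}$ and $\mathcal L_{\rm BF}$ are represented by NFAs, DNF formulas and formulas. Examples for Boolean concepts have length exactly $n$.

The class $\mathcal L_{\cup\rm RP}$ is represented by finite sets of regular patterns. In $\mathcal L_{\cup_m\rm RP}$ a set has at most $m$ patterns, where $m$ is a constant or a function $m(s)$ of the size of the set.

**Definition 1 (Angluin & Kharitonov [3]).** A *pwm-algorithm* receives a bound $n$ on the length of examples, a bound $s$ on the size of the target and an error bound $\epsilon$. It may ask membership queries and draw classified examples from an unknown distribution on strings of length at most $n$. It then draws one unclassified example and guesses its class without further oracle calls. It *predicts* a class if it errs with probability at most $\epsilon$ for every target and distribution within these bounds. *Polynomial time* means polynomial in $n$, $s$ and $1/\epsilon$.

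**Definition 2 (Angluin & Kharitonov [3], as stated in [11]).** We write $\mathcal L_1\trianglelefteq_{\rm pwm}\mathcal L_2$ if there are an *instance mapping* $f$, a *concept mapping* $g$ and a *query mapping* $h$ with the following properties for all $n$, $s$ and all representations $u$ in $\mathcal L_1$ of size at most $s$.

1. For $|x|\le n$, $u$ accepts $x$ iff $g(n,s,u)$ accepts $f(n,s,x)$.
2. If $h(n,s,e)=\top$, then $g(n,s,u)$ accepts $e$. If $h(n,s,e)=\bot$, then it rejects $e$. Otherwise $h(n,s,e)$ is a string, which $u$ accepts iff $g(n,s,u)$ accepts $e$.
3. The mappings $f$ and $h$ are computable in time polynomial in $n$, $s$ and the length of their argument, and $g(n,s,u)$ is a representation in $\mathcal L_2$ of polynomial size.

We write $\cong_{\rm pwm}$ for reducibility in both directions.

**Theorem 1 (Angluin & Kharitonov [3]).** *If $\mathcal L_1\trianglelefteq_{\rm pwm}\mathcal L_2$, then a polynomial-time pwm-algorithm predicting $\mathcal L_2$ yields one predicting $\mathcal L_1$.*

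Next we state our assumptions. An *$\mathrm{NC}^1$ family* gives, for each $\lambda$ and a random key $\kappa$, a function $F_\kappa:\{0,1\}^\lambda\to\{0,1\}$ with a formula of fan-in two and depth at most $c\log\lambda$, where $c$ is a constant. A *distinguisher* is a probabilistic oracle algorithm whose acceptance probabilities on $F_\kappa$ and on a uniformly random function differ by at least $1/10$ for all large $\lambda$.

- **(P)** Some $\mathrm{NC}^1$ family has no polynomial-time distinguisher.
- **(S)** For some $\rho>0$, some $\mathrm{NC}^1$ family has no distinguisher running in time $O(2^{\lambda^\rho})$.

Naor and Reingold [15] constructed pseudorandom functions in $\mathrm{TC}^0\subseteq\mathrm{NC}^1$ from the hardness of factoring Blum integers, and also from the decisional Diffie–Hellman assumption. Either assumption therefore implies (P). Their security reductions have polynomial overhead, so the subexponential form of either assumption implies (S).

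## 4 Prediction-Preserving Reducibility with Membership Queries

We omit the arguments $n$ and $s$ of $f$, $g$ and $h$. As in [3, 11], the target will accept many malformed strings, so that queries about them reveal nothing.

### 4.1 Simple CFGs

Our grammars may use polynomially many terminals, depending only on $n$ and $s$. This loses no generality. Replace the terminals by distinct binary strings of equal length, and let $h$ first decode its argument, returning $\bot$ if decoding fails. The nonterminals are unaffected.

The first lemma is a standard normal form.

**Lemma 1.** *There is a polynomial $p=p(n,s)$ with the following property. For every CFG $G$ of size at most $s$, the nonempty strings of $L(G)$ of length at most $n$ are exactly those generated from $A_p$ in some grammar $G_n$ with nonterminals $A_1,\dots,A_p$ and productions of the forms $A_i\to a$ and $A_i\to A_jA_k$, where $j,k<i$.*

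*Proof.* Take a Chomsky normal form of polynomial size for $L(G)\setminus\{\varepsilon\}$, with start symbol $S$. Introduce nonterminals $(A,l)$ for $1\le l\le n$. Replace $A\to a$ by $(A,1)\to a$, and replace $A\to BC$ by all productions $(A,l+l')\to(B,l)(C,l')$. Order the nonterminals by $l$ and pad the list with unused ones. Give a last nonterminal $A_p$ the right-hand sides of all the $(S,l)$. □

The next proof writes the names of nonterminals into the input, in the spirit of Greibach's hardest language [10].

**Theorem 2.** *$\mathcal L_{\rm CFG}\cong_{\rm pwm}\mathcal L$ for $\mathcal L\in\{\mathcal L_{\rm psqCFG},\mathcal L_{\rm sqCFG},\mathcal L_{k\text{-CFG}}\}$ and every $k\ge2$. Moreover, $\mathcal L_{\rm CFG}$ is pwm-reducible to sequential 2-CFGs.*

*Proof.* Each class is contained in $\mathcal L_{\rm CFG}$. For the reduction to $\mathcal L_{\rm psqCFG}$, take $G_n$ and add $A_p\to\varepsilon$ if $\varepsilon\in L(G)$. Let $f$ be the identity, and let $h(e)$ be $e$ for $|e|\le n$ and $\bot$ otherwise. It remains to prove the last assertion.

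Let $\Gamma=\Sigma\cup\{l_1,\dots,l_p\}$ with new letters $l_i$, and let $\#$ be one more letter. Define a homomorphism by $\psi(a)=l_p\cdots l_1a$ for $a\in\Sigma$. A string in $\Gamma^2$ is *forbidden* unless it has one of the forms $l_{i+1}l_i$, $l_1a$ or $al_p$ with $a\in\Sigma$. A string in $\Gamma^*$ is *bad* if it has a forbidden factor or begins with a letter other than $l_p$.

The grammar $g(G)$ has start symbol $S$ and the productions
$$\begin{aligned}
T&\to l_i\cdots l_1a &&\text{for } A_i\to a \text{ in } G_n,\\
T&\to l_i\cdots l_{j+1}\,T\,l_p\cdots l_{k+1}\,T&&\text{for } A_i\to A_jA_k \text{ in } G_n,\\
S&\to\varepsilon\mid aS\mid \#S\#S\mid \#S\#S\#S\mid\#T&&\text{for } a\in\Gamma,\\
S&\to\#SuS\mid\#aS&&\text{for forbidden } u \text{ and } a\in\Gamma\setminus\{l_p\},
\end{aligned}$$
together with $S\to\#$ if $\varepsilon\in L(G)$. It is a sequential 2-CFG. With $v,w$ ranging over $\Gamma^*$, put
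$$f(x)=\#\psi(x),\qquad
h(e)=\begin{cases}
\top&\text{if } \# \text{ does not occur exactly once in } e,\\
\top&\text{if } e=v\#w \text{ and } w \text{ is bad},\\
x&\text{if } e=v\#\psi(x) \text{ and } |x|\le n,\\
\bot&\text{otherwise.}
\end{cases}$$

For $x\in\Sigma^+$, let $\psi_i(x)$ be $\psi(x)$ without its first $p-i$ letters. We show by induction on $|x|$ that
$$T\Rightarrow^*\psi_i(x)\iff A_i\Rightarrow^*x.\tag{1}$$
The direction from right to left follows from $\psi_i(a)=l_i\cdots l_1a$ and
$$\psi_i(x'x'')=l_i\cdots l_{j+1}\,\psi_j(x')\,l_p\cdots l_{k+1}\,\psi_k(x'').$$
Conversely, $\psi_i(x)$ begins with $l_i$, so its derivation starts with a production made from a production of $A_i$. If that production is $A_i\to a$, then $x=a$. Otherwise $\psi_i(x)=l_i\cdots l_{j+1}w'\,l_p\cdots l_{k+1}w''$, where $T$ generates $w'$ and $w''$. The letter $l_p$ after $w'$ opens the block of a letter of $x$ other than the first. Splitting $x=x'x''$ there gives $w'=\psi_j(x')$ and $w''=\psi_k(x'')$, and the induction hypothesis applies.

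The symbol $S$ generates all of $\Gamma^*$. By induction on the number of occurrences of $\#$, it also generates every string with at least two of them. It generates $v\#w$ iff $w$ is bad, or $T\Rightarrow^*w$, or $w=\varepsilon\in L(G)$.

If $w$ is not bad, then either $w=\psi(x)$ for some $x\in\Sigma^*$, or $w$ ends with some $l_i$. In the first case, (1) and the treatment of $\varepsilon$ show that $v\#w$ is generated iff $x\in L(G)$ and $|x|\le n$. In the second case it is not generated, since every string derived from $T$ ends in $\Sigma$. Thus $f$, $g$ and $h$ satisfy Definition 2. □

With only one nonterminal, the learner can query every string derived in a subtree. We therefore put all information about the automaton into a single production.

**Theorem 3.** $\mathcal L_{\rm NFA}\trianglelefteq_{\rm pwm}\mathcal L_{1\text{-CFG}}$.

*Proof.* Let $M_0$ be an NFA of size at most $s$, and let $\Delta=\Sigma\cup\{\sqcup\}$ with a new letter $\sqcup$. Take an NFA $M$ for $L(M_0)\sqcup^+$ with states $Q=\{1,\dots,s+2\}$, no $\varepsilon$-moves, initial state 1 and sole final state 2.

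A *layer* is a pair $(i,t)$ with $1\le i\le n+1$ and $t\in Q\times\Delta\times Q$. Number the layers $1,\dots,J$ lexicographically. If the $j$-th layer is $(i,t)$, let $c_j=1$ when $t$ is a transition of $M$, and $c_j=0$ otherwise. Only these bits will depend on $M$.

A *node* of layer $(i,t)$ is a triple $((i,t),t',c)$ with a *move* $t'\in Q\times\Delta\times Q$ and a *bit* $c\in\{0,1\}$, subject to $c=1$ if $t'=t$. Its *letter* is the letter of $t'$. Add two nodes $v_{\rm in}$ and $v_{\rm out}$. The *links* are the following pairs.

- $(v_{\rm in},v)$, where $v$ is in layer 1 and its move starts in state 1.
- $(v,v')$ in consecutive layers with the same $i$, where the two moves are equal.
- $(v,v')$ in consecutive layers with different $i$, where the move of $v'$ starts in the state in which the move of $v$ ends.
- $(v,v_{\rm out})$, where $v$ is in layer $J$ and its move ends in state 2.

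The terminals are $0,1,\#,\flat$ and two symbols $v,\bar v$ for each node $v$. For $z\in\Delta^{n+1}$ put
$$E(z)=\#\,\bar v_{\rm in}\,W_1\cdots W_J\,v_{\rm out}\,\flat .$$
If the $j$-th layer is $(i,t)$, then $W_j$ lists in a fixed order the nodes of this layer with letter $z_i$. A node $v$ with bit $c$ is written as $v\,c\,\bar v$. We have:

(2) $M$ accepts $z$ iff there is a path of links $v_{\rm in},v_1,\dots,v_J,v_{\rm out}$ in which each $v_j$ occurs in $E(z)$ and has bit $c_j$.

Indeed, a path keeps one move $t_i$ throughout the layers $(i,\cdot)$, and $t_1,\dots,t_{n+1}$ lead from state 1 to state 2. Its nodes occur in $E(z)$ iff these moves spell $z$. Its bits can be chosen as $c_1,\dots,c_J$ iff $c_j=1$ at every layer $(i,t_i)$, that is, iff every $t_i$ is a transition of $M$.

The *connector* of a link $(v,v')$ is the factor from $\bar v$ to $v'$, inclusive, of any $E(z)$ containing both. It does not depend on $z$, because each node determines the string $W_j$ containing it.

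Let $N$ be a polynomial bound on $|E(z)|$. Call a string *clean* if its length is at most $N$ and each of its factors of length 3 occurs in some $E(z)$. Each such factor depends on at most two letters of $z$, so cleanness is decidable in polynomial time.

A clean string of length at least 3 that begins with $\#$ and ends with $\flat$ equals some $E(z)$. To see this, read it from the left. After $\#\bar v_{\rm in}$ comes the first node of some $W_1$. Each node $v$ of a layer must be followed by its bit and $\bar v$, and then by the next node of the same $W_j$, if there is one. Otherwise some $W_{j+1}$ begins, with the same letter unless $i$ increases. After $W_J$ come $v_{\rm out}$ and $\flat$, and nothing can follow $\flat$.

The grammar $g(M_0)$ has the productions
$$\begin{aligned}
S&\to u&&\text{for each terminal or connector } u,\\
S&\to\#\,S\,c_1\,S\,c_2\cdots S\,c_J\,S\,\flat,\\
S&\to S^iuS^j&&\text{for } 0\le i,j\le N \text{ and each } u \text{ of length 3 occurring in no } E(z),\\
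S&\to S^j&&\text{for } N<j\le2N.
\end{aligned}$$
The last line is taken from [11]. Put
$$f(x)=E(x\sqcup^{n+1-|x|}),\qquad
h(e)=\begin{cases}
\top&\text{if } e \text{ is a terminal, a connector, or not clean},\\
x&\text{if } e=f(x) \text{ and } |x|\le n,\\
\bot&\text{otherwise.}
\end{cases}$$

Since $S^j\Rightarrow S^{j+N}$, all strings longer than $N$ are generated. The third line generates the remaining strings that are not clean. Conversely, a derivation that uses the third or fourth line anywhere yields a string that is not clean. Hence a generated clean string is a terminal, a connector, or a string $E(z)$ whose derivation starts with the second line.

In $E(z)$, any two occurrences of symbols from $\{0,1,\#,\flat\}$ have at least two symbols between them. So in such a derivation each $S$ on the right of the second line yields a clean string of length at least 2 without $\#$, which must be a connector. The first connector begins with $\bar v_{\rm in}$, and the last ends with $v_{\rm out}$. A connector ending in any other node $v$ is followed in $E(z)$ by the bit of $v$ and then by $\bar v$. The connectors therefore form a path as in (2), and every such path gives a derivation. Thus $E(z)$ is generated iff $M$ accepts $z$, which verifies $f$ and $h$. □

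### 4.2 Finite unions of regular pattern languages

We work over $\{0,1\}$. For a larger $\Sigma$, add the patterns $a$, $a\diamond$, $\diamond a$ and $\diamond a\diamond$ for each other letter $a$, and answer $\top$ on strings containing such a letter. This adds only a constant number of patterns.

As in [2], the position reached by a leftmost match will carry the state of a computation. An active learner can probe this state by editing the example. Deletions are the main difficulty, because a pattern can cheaply accept all long strings but not all short ones. We handle them with a hierarchical encoding, each level of which is enforced by a constant number of patterns.

A *code* is a homomorphism $\gamma:\{0,1\}^*\to\{0,1\}^*$ such that $\gamma(0)\ne\gamma(1)$ have the same length $|\gamma|$, and every occurrence of $\gamma(0)$ or $\gamma(1)$ in a string $\gamma(y)$ begins at a block boundary. (Such codes are called comma-free.) For $u\ne\varepsilon$, the occurrences of $\gamma(u)$ in $\gamma(y)$ then correspond exactly to those of $u$ in $y$. In particular, a composition of codes is a code. We write $\operatorname{Im}\gamma$ for $\gamma(\{0,1\}^*)$.

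Put $\langle i\rangle=0^{6-i}1^i0$ for $1\le i\le4$, and define
$$\mu(a)=110a00a0,\qquad
\beta(a)=\langle4\rangle\langle a+1\rangle\langle3\rangle\langle1\rangle\langle2\rangle\langle3\rangle,\qquad
\gamma_r=\beta\circ\mu^{2r}.$$
The factor $11$ locates the blocks of $\mu$, and the factor $1111$ locates those of $\beta$. Hence all these maps are codes, and $|\gamma_r|=42\cdot64^r$.

The *data positions* of $\mu^r$ are the positions at which $\mu^r(0)$ and $\mu^r(1)$ differ. By induction there are $2^r$ of them, and $\mu^r(a)$ has the letter $a$ at each. For $r\ge1$ they are congruent to 4 or 7 modulo 8.

It is familiar from Fibonacci words that a few forbidden factors can force an exponentially long structure. We need the following version of this fact.

**Lemma 2.** *For $r\ge1$, the complement of $\operatorname{Im}\gamma_r$ is a union of $O(r)$ regular pattern languages. The patterns have length $O(|\gamma_r|)$ and are computable in time polynomial in $|\gamma_r|$.*

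*Proof.* Let $\gamma$ and $\eta$ be codes. Let $P$ be the set of nonempty proper prefixes of $\eta(0)$ and $\eta(1)$. Let $V$ be the set of strings of length at most $|\eta|$ that are not a prefix of a codeword of $\eta$, although all their proper prefixes are. Both sets have $O(|\eta|)$ elements.

We have $y\notin\operatorname{Im}\eta$ iff one of the following holds for some $a\in\{0,1\}$, $u\in P$ and $v\in V$:

- $y$ equals $u$ or ends with $\eta(a)u$;
- $y$ begins with $v$ or contains $\eta(a)v$.

For necessity, remove from $y$ its longest prefix in $\operatorname{Im}\eta$. The rest lies in $P$ or begins with an element of $V$. For sufficiency, observe that an occurrence of $\eta(a)$ in a string of $\operatorname{Im}\eta$ is followed by whole codewords only.

Each condition says that $y$ equals, begins with, ends with or contains a fixed nonempty string $u'$. It is equivalent to the same condition on $\gamma(y)$ and $\gamma(u')$. This is expressed by some of the four patterns $\gamma(u')$, $\gamma(u')\diamond$, $\diamond\gamma(u')$ and $\diamond\gamma(u')\diamond$. We obtain a set of $O(|\eta|)$ patterns whose language contains $\gamma(y)$ iff $y\notin\operatorname{Im}\eta$.

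Take the union of these sets for $(\gamma,\eta)=(\mathrm{id},\beta)$ and for $(\beta\circ\mu^j,\mu)$ with $0\le j<2r$. A string in $\operatorname{Im}\gamma_r$ matches none of the patterns. Any other string matches a pattern of the first level at which it cannot be decoded. □

**Lemma 3.** *Let $M$ be a monotone program of width $w$ and length $T\ge1$, and let $2^r\ge4w^2$. There is a regular pattern $\pi_M$ of length at most $2T|\gamma_r|$, computable in time polynomial in $T|\gamma_r|$, such that for all $y$ with $|y|\le T$,*
$$\gamma_r(y)\in L(\pi_M)\iff |y|=T\text{ and }M\text{ accepts }y.$$

*Proof.* Extend $y$ by zeros to an infinite string $y_1y_2\cdots$. Put $Y=\mu^{2r}(y_1y_2\cdots)$ and $Z=\beta(Y)$. Say that a pattern $\pi$ beginning with a variable *moves* $p$ to $p'$ if $p'$ is least such that $Z_{p+1}\cdots Z_{p'}\in L(\pi)$. Since $L(\pi)$ is closed under prefixing letters, $p'$ is a nondecreasing function of $p$. Hence the move of a concatenation of such patterns is the composition of their moves.

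*Basic moves.* Put $[i]=\diamond\,01^i0$. The string $01^i0$ occurs in $Z$ only as a proper suffix of a block $\langle i\rangle$. So $[i]$ moves any boundary between blocks $\langle\cdot\rangle$ to the end of the next $\langle i\rangle$.

Put $\mathsf{skip}=[3][3]$. Counting positions in blocks $\langle\cdot\rangle$, we read the following moves off the definition of $\beta$.

| Pattern | From $6p$ | From $6p+3$ |
|---|---|---|
| $\mathsf{skip}$ | $6(p+1)$ | $6(p+1)+3$ |
| $[a+1]\,\mathsf{skip}$ | $6(p+1)$ if $Y_{p+1}=a$, otherwise $6(p+1)+3$ | $6(p+1)+3$ |
| $[4]\,\mathsf{skip}$ | $6(p+1)$ | $6(p+2)$ |

From now on we count positions in letters of $Y$, so that $\mathsf{skip}$ moves $p$ to $p+1$. Let $K=8^r$, and note that $K\ge2w$. For $z\in\{0,1\}^K$ put
$$\mathsf{test}(z)=[z_1+1]\,\mathsf{skip}\cdots[z_K+1]\,\mathsf{skip}\;[4]\,\mathsf{skip}.$$
By the table, it moves $p$ to $p+K+1$ if $Y_{p+1}\cdots Y_{p+K}=z$, and to $p+K+2$ otherwise.

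*Conditional decrements.* The string $Y$ is a sequence of *cells* of length $K$, each equal to $\mu^r(0)$ or $\mu^r(1)$. For $1\le j<2w$ and $a\in\{0,1\}$ put
$$\mathsf{dec}(j,a)=\mathsf{skip}^{K-j}\;\mathsf{test}(\mu^r(a))\;\mathsf{skip}^{K+j-2}.$$
Start at $P+q$, where $P$ is a multiple of $K$ and the *offset* $q$ satisfies $0\le q<2w$. The test begins at $P+K+q-j$. Since $|q-j|<K$ and $\mu^r$ is a code, it succeeds iff $q=j$ and the second cell after $P$ is $\mu^r(a)$. In that case $\mathsf{dec}(j,a)$ ends at $P+3K+q-1$, and otherwise at $P+3K+q$. Thus it passes three cells and decrements the offset exactly when the test succeeds.

*One step of $M$.* The $i$-th block $\mu^r(\mu^r(y_i))$ of $Y$ consists of $K$ cells. If $c$ is a data position of $\mu^r$, then its $c$-th cell is $\mu^r(y_i)$. The $2^r$ triples $\{c-1,c,c+1\}$ are disjoint subsets of $\{1,\dots,K\}$.

Form a list of patterns as follows. For $a=0,1$, and within each $a$ for $q=0,\dots,w-1$ in increasing order, append
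$$\mathsf{dec}(q+w,a),\ \mathsf{dec}(q+w-1,a),\ \dots,\ \mathsf{dec}(\delta_{i,a}(q)+1,a).$$
The list has at most $4w^2\le2^r$ entries. Assign them to successive triples. The pattern $\pi_i$ begins with $\mathsf{skip}^w$ and then goes through the $K$ cells from left to right. It uses the assigned entry on each assigned triple and $\mathsf{skip}^K$ on every other cell.

Start $\pi_i$ at $(i-1)K^2+q'$ with $0\le q'<w$. The offset first becomes $q'+w$. Entries with $a\ne y_i$ do not change it. For the entries with $a=y_i$ there are three cases.

- Those with $q<q'$ have $j<q'+w$, so they do not change the offset.
- Those with $q=q'$ lower it to $\delta_{i,a}(q')$.
- Those with $q>q'$ have $j>\delta_{i,a}(q)\ge\delta_{i,a}(q')$, so they do not change it again.

Hence $\pi_i$ ends at $iK^2+\delta_{i,y_i}(q')$.

*The whole program.* Put $\pi_M=\mathsf{skip}^{q_0}\pi_1\cdots\pi_T$. The shortest prefix of $Z$ in $L(\pi_M)$ has length $42(TK^2+q_T)$, where $q_T$ is the final state of $M$ on $y_1\cdots y_T$. This gives the bound on $|\pi_M|$. The string $\gamma_r(y)$ is the prefix of $Z$ of length $42|y|K^2\le42TK^2$. It therefore lies in $L(\pi_M)$ iff $|y|=T$ and $q_T=0$. □

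The next lemma is known (cf. [5, 9]). We include the proof to fix the conventions.

**Lemma 4.** *A formula of depth at most $d$ is evaluated by a monotone program of width $d+2$ that reads the variables at the leaves from left to right, with one step for each leaf.*

*Proof.* For a leaf, use width 2, and send both states to 0 if the leaf is true and to 1 if it is false. For a gate, suppose that its children have programs of width $w$. We run them in turn with one extra state, which every step leaves fixed.

For OR, the extra state is 0, and the states of the children are renamed $1,\dots,w$. After each child, send 0 and 1 to 0. Send all other states to the start state of the next child, or to 1 after the last child.

For AND, the extra state is $w$. After each child, send 0 to the start state of the next child, or to 0 after the last child. Send all other states to $w$.

All these maps are nondecreasing, and the final state is 0 iff the gate is true. □

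We can now prove the main theorem. Repeating the input is a device of [16], and comparing the copies by further members of a union is a device of [3]. Here four patterns compare $b$ variables at once.

**Theorem 4.** *For all positive integers $\ell,t,d,b$ there are an integer $N$ with*
$$2^b\le N=O\big(\ell t(d+2^b)^{12}\big),$$
*an injection $f:\{0,1\}^\ell\to\{0,1\}^N$, and a set $\Pi$ of at most*
$$4\lceil\ell/b\rceil+O(\log(d+1))$$
*regular patterns, with the following properties.*

1. *$\Pi$ contains $\diamond^{N+1}$, and $L(\Pi)$ contains no string $f(x)$.*
2. *For every formula $\varphi$ over $\ell$ variables with at most $t$ leaves and depth at most $d$, there is a regular pattern $\pi_\varphi$ such that*
$$L(\Pi\cup\{\pi_\varphi\})=L(\Pi)\cup\{f(x)\mid\varphi(x)=1\}.$$
3. *All these patterns have length $O(N)$, and $\Pi$, $f$ and $f^{-1}$ are computable in time polynomial in $N$.*

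*Proof.* Put $w=d+2$ and $W=\max\{w,2^{b+1}\}$. Let $r$ and $R$ be least such that $2^r\ge4w^2$ and $2^R\ge4W^2$. Let $\theta=\mu^{2(R-r)}$, so that $\gamma_R=\gamma_r\circ\theta$. Put
$$T=\ell t,\qquad T'=T|\theta|,\qquad N=T|\gamma_R|=T'|\gamma_r|,\qquad f(x)=\gamma_R(x^t).$$
Since $2^b\le64^R<(8W^2)^6$, the bounds on $N$ hold. The set $\Pi$ consists of $\diamond^{N+1}$ and the following three groups.

*First group.* Take the $O(r)=O(\log(d+1))$ patterns of Lemma 2 for $\gamma_r$.

*Second group.* Cut $z\in\{0,1\}^{T'}$ into blocks of length $|\theta|$. Then $z\notin\operatorname{Im}\theta$ iff some block has a wrong letter outside the data positions of $\theta$, or has two different letters at data positions. For $a\in\{0,1\}$, define a monotone program with start state 2 that sends the states $(0,1,2)$

- to $(0,0,0)$ on a wrong letter, and to $(0,1,2)$ on a correct letter, outside the data positions;
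- to $(0,1,1)$ on the letter $a$, and to $(0,0,2)$ on the letter $1-a$, at a data position;
- to $(0,2,2)$ after each block.

It accepts iff there is a wrong letter, or some block has $a$ at a data position and $1-a$ at a later one. Apply Lemma 3 with $r$ to these two programs. For $|z|=T'$, one of the two resulting patterns matches $\gamma_r(z)$ iff $z\notin\operatorname{Im}\theta$.

*Third group.* Write $y\in\{0,1\}^T$ as $y^{(1)}\cdots y^{(t)}$ with $|y^{(i)}|=\ell$. Partition $\{1,\dots,\ell\}$ into $\lceil\ell/b\rceil$ sets of at most $b$ indices. For such a set $I$, let $v_I(y^{(i)})$ be the number whose binary digits are the letters of $y^{(i)}$ indexed by $I$. For each $I$, each sign $\sigma\in\{1,-1\}$ and each parity, we build a monotone program that accepts iff
$$\sigma\big(v_I(y^{(i)})-v_I(y^{(i+1)})\big)<0\quad\text{for some } i<t \text{ of that parity.}$$

Its $2^{b+1}$ states are $-\infty$ and the integers of absolute value less than $2^b$, in their natural order. The least state $-\infty$ is the accepting state and is fixed by every step. The start state is the integer 0. While reading a pair $y^{(i)}y^{(i+1)}$ of the chosen parity, the program adds the contribution of each letter to the displayed difference, truncating at the ends of the integer range. Truncation never occurs on an actual run. After the pair, it sends the negative integers to $-\infty$ and the other integers to 0. All remaining steps are identities. These maps are nondecreasing.

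Apply Lemma 3 with $R$ to these $4\lceil\ell/b\rceil$ programs. For $|y|=T$, one of the resulting patterns matches $\gamma_R(y)$ iff $y$ is not of the form $x^t$.

*The pattern $\pi_\varphi$.* Take the program of Lemma 4 for $\varphi$, and insert identity steps to reach length $T'$. Do this so that the $i$-th leaf, if its variable is $x_j$, reads the first data position of block $(i-1)\ell+j$. For a constant leaf take $j=1$. The resulting program has width $w$ and accepts $\theta(x^t)$ iff $\varphi(x)=1$. Let $\pi_\varphi$ be its pattern from Lemma 3 with $r$.

*Correctness.* Properties 1 and 3 follow from the construction. Moreover, $f(x)\in L(\pi_\varphi)$ iff $\varphi(x)=1$. It remains to show that every $e\in L(\pi_\varphi)\setminus L(\Pi)$ is some $f(x)$.

Since $e$ does not match $\diamond^{N+1}$, we have $|e|\le N$. By the first group, $e=\gamma_r(z)$ for some $z$ with $|z|\le T'$. Since $e\in L(\pi_\varphi)$, Lemma 3 gives $|z|=T'$. By the second group, $z=\theta(y)$ with $|y|=T$, so $e=\gamma_R(y)$. By the third group, $y=x^t$ for some $x$. Hence $e=f(x)$. □

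By Theorem 4, the instance mapping $f$ and the mappings
$$g(\varphi)=\Pi\cup\{\pi_\varphi\},\qquad
h(e)=\begin{cases}\top&\text{if } e\in L(\Pi),\\ x&\text{if } e=f(x),\\ \bot&\text{otherwise}\end{cases}\tag{3}$$
satisfy the first two conditions of Definition 2. The mapping $h$ is computable in time polynomial in $N$ and $|e|$. Taking $\ell=n$, $t=d=s$ and $b=1$ gives the following.

**Corollary 1.** $\mathcal L_{\rm BF}\trianglelefteq_{\rm pwm}\mathcal L_{\cup\rm RP}$.

Thus $\mathcal L_{\cup\rm RP}$ inherits the hardness of formulas [3] under each of the three assumptions used in [11]: RSA, quadratic residuosity and factoring Blum integers. A union of regular patterns has a regular expression of linear size. So the same hardness holds for plain regular expressions, whose hardness with membership queries was obtained in [4] from assumptions for DNF formulas.

### 4.3 Unions of few regular pattern languages

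A regular pattern has a DFA of linear size, obtained by chaining string-matching automata. The product construction of [11] and Angluin's algorithm [1] therefore predict $\mathcal L_{\cup_m\rm RP}$ with error $1/4$ in time $(n+s)^{O(m)}$. For lower bounds we restrict a pseudorandom function to a short input, in the manner of Kharitonov [13].

**Lemma 5.** *Let $\ell\le\lambda$, $t$, $d$, $b$ and $\tau\le2^\ell/10$ be computable from $\lambda$ in time polynomial in $\lambda$. Suppose that every function $x\mapsto F_\kappa(x0^{\lambda-\ell})$ has a formula $\varphi$ with at most $t$ leaves and depth at most $d$. Let $s$ be the bound on the size of $g(\varphi)$ given by Theorem 4. Suppose that, for large $\lambda$, a pwm-algorithm $\mathcal A$ on input $(N,s,1/4)$ predicts all these targets within $\tau$ steps. Then the family has a distinguisher running in time polynomial in $\tau$, $N$ and $\lambda$.*

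*Proof.* Given an oracle, let $H(x)$ be its value at $x0^{\lambda-\ell}$. Simulate $\mathcal A$ for at most $\tau$ steps. Supply examples $(f(x),H(x))$ for uniformly random $x$, and answer membership queries using $H$ and the mapping $h$ of (3). Supply $f(x^*)$ for a fresh uniform $x^*$ as the string to predict. Accept iff $\mathcal A$ halts with the guess $H(x^*)$.

For the oracle $F_\kappa$ the simulation is exact, so we accept with probability at least $3/4$. For a random oracle, $x^*$ is among the points evaluated earlier with probability at most $\tau/2^\ell\le1/10$. Otherwise $H(x^*)$ is a fair bit independent of the guess. So we accept with probability at most $11/20$, and the difference is at least $1/5$. □

**Theorem 5.** *Under (P), there is a constant $C$ such that $\mathcal L_{\cup_{m(s)}\rm RP}$ with $m(s)=C\log\log s$ is not polynomial-time predictable with membership queries.*

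*Proof.* Take $d=\lceil c\log\lambda\rceil$, $t=2^d$, $b=\lceil\log\lambda\rceil$ and $\ell=b\lceil\log b\rceil$. Each target $g(\varphi)$ has $O(\log\log\lambda)$ patterns. Its size is polynomial in $\lambda$ and is at least $N\ge2^b\ge\lambda$. So it belongs to the class for a suitable $C$.

A polynomial-time pwm-algorithm takes $\lambda^{O(1)}$ steps on these targets, whereas $2^\ell\ge\lambda^{\log\log\lambda}$. Lemma 5 then gives a polynomial-time distinguisher, contrary to (P). □

**Theorem 6.** *Under (S), the following statements hold.*

1. *There are constants $\alpha>0$ and $m_0$ such that, for each constant $m\ge m_0$, no pwm-algorithm predicts $\mathcal L_{\cup_m\rm RP}$ with error $1/4$ in time $O((n+s)^{\alpha m})$.*
2. *For nondecreasing $m(s)$, the class $\mathcal L_{\cup_{m(s)}\rm RP}$ is polynomial-time predictable with membership queries iff $m(s)$ is bounded.*

*Proof.* We may assume that $\rho\le1$ is rational. Put $b=\lceil\lambda^{\rho/2}\rceil$.

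We first apply the usual depth reduction. Cut a formula of fan-in two and depth at most $c\log\lambda$ into layers of height $\lfloor\log b\rfloor$. For large $\lambda$ there are at most $D=\lceil3c/\rho\rceil$ layers. Each piece of a layer computes a monotone function of at most $b$ inputs, so it is an OR of at most $2^b$ ANDs of these inputs. Hence $F_\kappa$ and its restrictions have formulas of depth at most $d=2D$ with at most $t=(b2^b)^D$ leaves.

Take $\ell=kb$ for a constant $k$. Since $d$ is constant, Theorem 4 gives targets with at most $4k+c_0$ patterns, where $c_0$ does not depend on $k$ or $\lambda$. For large $\lambda$ it also gives
$$N+s\le2^{c_1b},\qquad c_1=D+13,$$
because all factors other than $2^{(D+12)b}$ are polynomial in $b$.

Put $m_0=2c_0+8$ and $\alpha=1/(16c_1)$. For $m\ge m_0$ choose $k=\lfloor(m-c_0)/4\rfloor$. Then $k\ge m/8$, and the targets have at most $m$ patterns. An algorithm as in statement 1 predicts them within
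$$O(2^{c_1b\alpha m})=O(2^{mb/16})=O(2^{\ell/2})$$
steps. Lemma 5 gives a distinguisher running in time $2^{O(b)}$, which is $O(2^{\lambda^\rho})$. This contradicts (S) and proves statement 1.

For statement 2, the bounded case is the upper bound recalled above. Suppose that $m(s)\to\infty$ and that some algorithm predicts the class with error $1/4$ in time $O((n+s)^a)$. Fix a constant $m\ge\max\{m_0,a/\alpha\}$. The targets just constructed have at most $m$ patterns and size at least $2^b$. They therefore belong to $\mathcal L_{\cup_{m(s)}\rm RP}$ for large $\lambda$, and the same contradiction follows. □

The set $\Pi$ does not depend on the formula. Theorems 5 and 6 therefore remain true if the learner is told all the patterns of the target except one.

## 5 Conclusion

We have replaced DNF formulas in the catalog of [11] by CFGs, NFAs and Boolean formulas, as shown in Fig. 1. Under (S), we have also shown that its positive result for bounded unions is optimal, both in the number of patterns and in the order of the exponent.

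Under the weaker assumption (P), our lower bound needs $O(\log\log s)$ patterns. They are spent on the levels of the encoding in Lemma 2. We do not know whether (P) alone excludes every unbounded number of patterns.

Two questions on reducibility also remain. Since regular patterns have NFAs of linear size, our results give
$$\mathcal L_{\rm BF}\trianglelefteq_{\rm pwm}\mathcal L_{\cup\rm RP}\trianglelefteq_{\rm pwm}\mathcal L_{\rm NFA}\trianglelefteq_{\rm pwm}\mathcal L_{1\text{-CFG}}\trianglelefteq_{\rm pwm}\mathcal L_{2\text{-CFG}}\cong_{\rm pwm}\mathcal L_{\rm CFG}.$$
We leave open whether $\mathcal L_{\rm NFA}\trianglelefteq_{\rm pwm}\mathcal L_{\cup\rm RP}$, and whether $\mathcal L_{\rm CFG}\trianglelefteq_{\rm pwm}\mathcal L_{1\text{-CFG}}$.
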